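# Estimating and optimizing the efficiency of the Metropolis algorithm using polynomial importance weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Metropolis algorithm is usually tuned by a one-step criterion, because the asymptotic variance of a kernel that has not been run appears to require importance weights for whole paths. We determine how much a run reveals about that variance. Suppose that a stationary pilot chain has relaxation time at most $\tau$, that the ratio of the candidate proposal to the pilot proposal lies in a fixed interval $[a,b]$ with $a>0$, and that the function being averaged is bounded and slowly mixing. Given $\tau^\beta$ iterations, with $\beta>1$ not an integer, the minimax relative error tends as $\tau\to\infty$ to exactly $1/T_{\lfloor\beta\rfloor}\big(\tfrac{b+a}{b-a}\big)$, where $T_k$ is the Chebyshev polynomial.

We also give an iterative procedure that needs only the upper bound $b$. It nearly matches the best mixture of $N$ candidate kernels after $\tau^{2+o(1)}$ evaluations of the target, provided $\log N=\tau^{o(1)}$. When $N\ge\tau$, the exponent 2 is optimal among methods that learn from a single path. No smoothness or convexity of the target is assumed.

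**Key Words.** Adaptive MCMC; asymptotic variance; Chebyshev polynomials; expected squared jumped distance; importance sampling; minimax estimation

## 1 Introduction

### 1.1 Tuning for efficiency: motivation and obstacles

The purpose of tuning a Metropolis algorithm is to reduce the asymptotic variance of its averages, which depends on the autocorrelations at all lags. Andrieu and Robert (2001) proposed this variance as a tuning objective. Pasarica and Gelman (2010) observed that a run of one kernel can be reweighted to evaluate other kernels, with no further evaluations of the target. However, they identified two obstacles to treating efficiency in this way. The higher autocorrelations involve the atom that rejection puts in the transition kernel, and the usual importance weights for a Markov chain depend on the whole path. They therefore optimized the expected squared jumped distance (ESJD), which measures only the first autocorrelation.

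This substitute remains standard, even for samplers trained by reinforcement learning (Wang et al. (2024)). It is justified in diffusion limits (Roberts, Gelman, and Gilks (1997)). Nonasymptotic guidance on tuning is available for smooth, strongly log-concave targets (Andrieu et al. (2024), Hird, Maire, and Negrea (2026)). For a general target one can try every candidate, as in the bandit methods of Neufeld et al. (2014), but the cost then grows with the number of candidates.

The second obstacle is known in reinforcement learning as the curse of horizon: the variance of a path weight typically grows exponentially with the length of the path (Glynn (1994)). The methods of Liu et al. (2018) and Kallus and Uehara (2022) avoid it by learning functions on the state space, and so need a small state space or an adequate function class. Tang, Valko, and Munos (2020) expand the path weight in products of one-step terms. They prove that the expansion converges when the two kernels differ by roughly the reciprocal of the horizon, which is far too small a change for tuning.

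### 1.2 Our results based on polynomial weights

In this paper we show that both obstacles can be overcome, and we determine the cost. Let $\tau$ bound the relaxation time of a stationary pilot chain. We consider a bounded function whose asymptotic variance is of order at least $\tau/\log\tau$.

1. **One run.** Suppose that the one-step weights lie in $[a,b]$, with $a>0$. With $\tau^\beta$ iterations, where $k<\beta<k+1$ and $k\ge1$, the minimax relative error for the asymptotic variance of the candidate tends to
$$\epsilon_k\triangleq 1\Big/T_k\Big(\frac{b+a}{b-a}\Big)$$
(Theorem 1). For $b/a=4$ the successive values are 60%, 22%, 7.4% and 2.5%. Thus any fixed accuracy has polynomial cost, and the limiting error improves only when the run length passes an integer power of $\tau$.

2. **Iteration.** Suppose that $N$ candidates have weights at most $b$. Repeatedly maximizing an importance sampling estimate of a squared jumped distance, measured in a suitable coordinate, gives a kernel within any fixed factor of the best mixture of candidates. The cost is $\tau^2\log N$ up to logarithmic factors (Theorem 2).

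3. **The threshold.** If $N\ge\tau$, then in the worst case no method that follows a single path for $o(\tau^2)$ iterations does better than leaving the pilot untuned (Theorem 3).

The upper bounds use the expansion of Tang, Valko, and Munos (2020). For reversible chains its terms are the moments of a measure on $[a,b]$, whatever the value of $\tau$, and so a few terms can be recombined into an accurate estimate. This spectral representation is familiar in the theory of composite materials (Golden and Papanicolaou (1983)).

Pairing polynomial approximation with moment-matching lower bounds goes back to Lepski, Nemirovski, and Spokoiny (1999); see also Kong and Valiant (2018) and Wu and Yang (2019). Our iteration is a conditional gradient method (Frank and Wolfe (1956)), of the kind used in optimal design (Wynn (1970)) and policy search (Kakade and Langford (2002)). The convexity on which it relies appears in Tierney (1998) and Ghosh, Boyd, and Saberi (2008). To our knowledge, the exact minimax law and the threshold for tuning are new.

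Section 2 describes the procedures and states the results, and Section 3 applies them to Gaussian kernels. Section 4 constructs the examples that give the lower bounds, and Section 5 discusses open problems. The proofs are in the Appendix.

## 2 The estimation and optimization procedures

### 2.1 Notation

Let $\pi$ be a target density and $J_\gamma(x,y)$ a family of proposal densities, all with respect to a $\sigma$-finite reference measure. The index $\gamma=0$ denotes the pilot, and we always assume $J_\gamma\le bJ_0$ for some $b>1$. Write $\alpha_\gamma$ for the Metropolis–Hastings acceptance probability and $p_\gamma=J_\gamma\alpha_\gamma$. The state, proposal and acceptance indicator at time $t$ are $\theta_t$, $\theta_t^*$ and $A_t$.

We consider two settings. In each we define a centered one-step weight, with all functions evaluated at $(\theta_t,\theta_t^*)$.

**(S)** The proposals are symmetric, and $\xi_t^\gamma\triangleq J_\gamma/J_0-1$.

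**(H)** The proposals are arbitrary, every acceptance probability is halved, and
$$\xi_t^\gamma\triangleq\Big(\frac{p_\gamma}{p_0}-1\Big)\frac{A_t-\alpha_0/2}{1-\alpha_0/2},$$
with $\xi^\gamma_t=0$ if $\alpha_0=0$.

Let $P_\gamma$ be the transition kernel in the chosen setting. In both settings a step of the pilot satisfies
$$|\xi_t^\gamma|\le b,\qquad \mathbf E\big[\xi_t^\gamma\, g(\theta_{t+1})\mid\text{history up to }\theta_t\big]=(P_\gamma-P_0)g(\theta_t). \tag{1}$$
In (S) this holds because $\alpha_\gamma$ does not depend on $\gamma$. In (H), averaging over $A_t$ gives $(p_\gamma/p_0-1)(\alpha_0/2)(g(\theta_t^*)-g(\theta_t))$, and integrating against $J_0$ gives (1). Thus the weights account for the atom at rejection.

Inner products are in $L^2(\pi)$, and $L_\gamma=I-P_\gamma$ acts on the subspace $L_0^2$ of functions with mean zero. The Dirichlet form
$$\mathcal E_\gamma(g)\triangleq\langle g,(I-P_\gamma) g\rangle=\tfrac12\mathbf E_{\gamma}\big[(g(\theta_{t+1})-g(\theta_t))^2\big]$$
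is half the ESJD in the coordinate $g$. Since $\pi(x)p_\gamma(x,y)=\min\{\pi(x)J_\gamma(x,y),\pi(y)J_\gamma(y,x)\}$, we have for $a\ge0$
$$aJ_0\le J_\gamma\le bJ_0\quad\Longrightarrow\quad aL_0\le L_\gamma\le bL_0. \tag{2}$$

Fix a function $f$ with $|f|\le1$ and positive variance, and put $\bar f=f-\mathbf E_\pi f$. For a $\pi$-reversible kernel $P$, define
$$V(P)\triangleq\sup_g\big\{2\langle\bar f,g\rangle-\langle g,(I-P)g\rangle\big\}. \tag{3}$$
This equals $\langle\bar f,(I-P)^{-1}\bar f\rangle$ when the inverse exists. The asymptotic variance of the sample mean of $f$ is $2V(P)-\mathrm{var}_\pi f$, so maximizing efficiency means minimizing $V$. When $V\to\infty$, relative errors in the two quantities have the same limits. Halving the acceptance probabilities doubles every $V$ and does not affect comparisons between kernels.

Throughout, $\theta_0\sim\pi$, and the pilot has *relaxation time at most* $\tau$. This means that $\|P_0\|\le1-1/\tau$ on $L^2_0$, for a known $\tau\ge3$. In particular $V(P_0)\le\tau$.

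### 2.2 Estimating efficiency from one set of simulations

Suppose that $aJ_0\le J_\gamma\le bJ_0$ with $0<a<1$. Define the *polynomial weights* $e_j(t)$ by
$$\prod_{s=0}^{t-1}(1+z\xi_s^\gamma)=\sum_{j\ge0}z^je_j(t),\qquad\text{so that}\qquad e_j(t+1)=e_j(t)+\xi_t^\gamma e_{j-1}(t). \tag{4}$$
In setting (S) the usual path weight is $\sum_je_j(t)$. We keep only $k$ terms and change their coefficients.

From a window of $\ell$ iterations, compute
$$Y_0=f(\theta_0)\sum_{t=0}^{\ell-1}\big(f(\theta_t)-f(\theta_\ell)\big),\qquad Y_j=f(\theta_0)\sum_{t=0}^{\ell-1}e_j(t)f(\theta_t)\quad(j\ge1). \tag{5}$$
Given $n$ iterations, start a window every $2\ell$ iterations, resetting the time index and the weights each time. Let $\bar Y_j$ be the average of $Y_j$ over the first $M=\lfloor n/(2\ell)\rfloor$ windows.

Let $T_k(\cos x)=\cos kx$. The polynomial
$$\phi_k(\lambda)\triangleq\epsilon_k\,T_k\Big(\frac{a+b-2\lambda}{b-a}\Big)$$
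satisfies $\phi_k(0)=1$ and $|\phi_k|\le\epsilon_k$ on $[a,b]$. Our estimator is
$$\hat V_k\triangleq\sum_{j=0}^{k-1}c_j\bar Y_j,\qquad\text{where}\qquad\frac{1-\phi_k(\lambda)}{\lambda}=\sum_{j=0}^{k-1}c_j(1-\lambda)^j. \tag{6}$$
It takes $O(nk)$ arithmetic operations, given the one-step weights.

### 2.3 Iterative optimization of efficiency

Now let the candidates be $\gamma=1,\dots,N$, with no lower bound on $J_\gamma/J_0$. For a probability vector $q$ on $\{0,\dots,N\}$, put $P_q=\sum_\gamma q_\gamma P_\gamma$, and let $V_*=\inf_qV(P_q)$. By (2) and (3),
$$V(P_0)/b\le V_*\le V(P_0). \tag{7}$$

The procedure has parameters $\delta,\eta,R,\ell,M$. Start with $q^0$ concentrated on the pilot. For $r=0,\dots,R-1$, continue the same path as follows.

1. Run $Q_r=(1-\delta)P_{q^r}+\delta P_0$ for $2\ell M$ iterations. This is a defensive mixture in the sense of Hesterberg (1995). Call an iteration *exploratory* if it uses the second component.
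2. For each $\gamma\in\{0,\dots,N\}$, compute the average $\bar Y_1^\gamma$ from (5), using the weight $\xi_t^\gamma/\delta$ at exploratory iterations and $0$ at the others.
3. Let $\gamma_r$ maximize $-\bar Y_1^\gamma$, and set $q^{r+1}=(1-\eta)q^r+\eta\mathbf 1_{\gamma_r}$.

The production run uses the fixed kernel $Q_R$.

The objective in step 3 is linear in the one-step weights, as is the mean estimator of Pasarica and Gelman (2010). It estimates $\mathcal E_\gamma(g)-\mathcal E_0(g)$, where $g=(I-Q_r)^{-1}\bar f$. Each round therefore maximizes the estimated ESJD in the coordinate $g$, although $g$ is never computed.

### 2.4 Convergence properties

We begin with the error of the estimator (6).

**Proposition 1.** In setting (S) or (H), let $aJ_0\le J_\gamma\le bJ_0$ with $0<a<1$. Let $k\ge1$, $\ell=\lceil2k\tau\log(6\tau)\rceil$ and $n\ge2\ell$. Then
$$\mathbf E\big|\hat V_k-V(P_\gamma)\big|\le\epsilon_kV(P_\gamma)+C\Big(1+\ell\sqrt{\ell^k/n}\Big),$$
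where $C$ depends only on $a,b,k$.

*Proof.* See Appendix.

Since $\epsilon_k\le2\exp(-2k\sqrt{a/b})$, the degree needed for a given accuracy does not depend on $\tau$. We next show that no estimator has a smaller limiting error in the worst case, even if it sees the states themselves.

A *design* consists of a state space, a reference measure, symmetric proposals and a function $|f|\le1$. An estimator knows the design. It sees the states and proposals from $n$ iterations of the pilot in setting (S), together with the values of $\pi$ at those points. Define
$$\mathrm{Risk}(\tau,n)\triangleq\sup_{\text{designs}}\ \inf_{\hat V}\ \sup_\pi\ \mathbf E\Big|\frac{\hat V}{V(P_1)}-1\Big|.$$
Here the designs satisfy $aJ_0\le J_1\le bJ_0$. The targets are those for which the pilot has relaxation time at most $\tau$ and $V(P_0)\ge\tau/\log\tau$. Designs with no such target are omitted.

**Theorem 1.** Fix $0<a<1<b$ and a noninteger $\beta>1$. Then
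$$\lim_{\tau\to\infty}\mathrm{Risk}\big(\tau,\lfloor\tau^\beta\rfloor\big)=\frac1{T_{\lfloor\beta\rfloor}\big(\frac{b+a}{b-a}\big)},$$
and $\hat V_{\lfloor\beta\rfloor}$ attains the limit.

*Proof.* See Appendix.

Polynomial weights also recover the individual autocovariances, with a bias bound that is uniform in the lag.

**Proposition 2.** Let $aJ_0\le J_\gamma\le bJ_0$ with $0<a<1$. Suppose that $P_0$ and $P_\gamma$ are positive semidefinite, as they always are in (H). There exist $\rho=\rho(a,b)<1$ and coefficients $d_{kj}=d_{kj}(a,b)$ such that, for all $k\ge1$ and $t\ge0$,
$$\Big|\langle\bar f,P_\gamma^t\bar f\rangle-\mathbf E_0\Big[\bar f(\theta_0)\bar f(\theta_t)\sum_{j<k}d_{kj}e_j(t)\Big]\Big|\le\frac{\rho^k}{1-\rho}\,\mathrm{var}_\pi f.$$
The weight $\sum_{j<k}d_{kj}e_j(t)$ has second moment at most $C(a,b,k)(1+t)^{k-1}$.

*Proof.* See Appendix.

The iterative procedure needs only weights of degree one, at every accuracy.

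**Theorem 2.** In setting (S) or (H), let $J_1,\dots,J_N\le bJ_0$. Let $\varepsilon,\zeta\in(0,1)$ and $0<v\le V_*$. For suitable universal constants $C_1,C_2$, set
$$\delta=\frac\varepsilon6,\qquad\eta=\frac{\delta^2}b,\qquad R=\Big\lceil\frac{\log(1/\delta)}\eta\Big\rceil,\qquad\Lambda_N=\log\frac{3N}\zeta,$$
$$\Lambda=C_2\log\frac{b\tau^2\Lambda_N}{\varepsilon v},\qquad\ell=2\Big\lceil\frac{\tau\Lambda}\delta\Big\rceil,\qquad M=\Big\lceil\frac{C_1R\Lambda_Nb^2\ell^3}{\delta^4v^2}\Big\rceil.$$
With probability at least $1-\zeta$, the procedure of Section 2.3 gives $V_*/V(Q_R)\ge1-\varepsilon$. Its total number of iterations is at most a universal constant times
$$b^4\varepsilon^{-12}(\tau/v)^2\Lambda^6\cdot\tau^2\log(3N/\zeta).$$

*Proof.* See Appendix.

For the converse, we use the following model in setting (S). A *single-path scheme* knows the design and starts from $\theta_0\sim\pi$. At each of $n$ iterations it chooses one of $P_0,\dots,P_N$ and takes one step. It finally reports a mixture $q$. Its choices may be random, and may depend on all previous states, proposals and values of $\pi$ at those points. Define
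$$\mathrm{Eff}(\tau,N,n)\triangleq\inf_{\text{designs}}\ \sup_{\text{schemes}}\ \inf_\pi\ \mathbf E\Big[\frac{V_*}{V(P_q)}\Big].$$
The designs now satisfy $J_1,\dots,J_N\le bJ_0$. The targets are those with pilot relaxation time at most $\tau$ and $V_*\ge\tau/\log\tau$. By (7), simply reporting the pilot achieves $1/b$.

**Theorem 3.** Fix $b>1$ and let $\tau\to\infty$.

(a) If $N\to\infty$ and $n=o(\tau\min\{N,\tau\})$, then $\mathrm{Eff}(\tau,N,n)\to1/b$.

(b) If $\log N\le\tau^{o(1)}$ and $n\ge\tau^\beta$ for a fixed $\beta>2$, then $\mathrm{Eff}(\tau,N,n)\to1$.

*Proof.* See Appendix.

### 2.5 Practical issues

**Remark 1.** We count iterations, each of which needs one evaluation of the target. The maximization over $\gamma$ needs no evaluations of the target, but it has its own computational cost, which we do not count. We have not optimized the powers of $b$ and $\varepsilon$.

**Remark 2.** If the initial distribution has density at most $W$ with respect to $\pi$, the failure probability in Theorem 2 is multiplied by at most $W$. It then suffices to replace $\zeta$ by $\zeta/W$.

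**Remark 3.** To evaluate just one candidate, it is cheaper to run it. The advantage of reweighting is that the same run serves every candidate.

## 3 Implementation with Gaussian kernels

Let $\pi$ be a density on $\mathbf R^d$, and fix a covariance matrix $\Sigma$. Consider the proposals
$$J_\gamma(x,\cdot)=\mathrm N\big(x,\gamma(x)^2\Sigma\big),$$
where $\gamma$ ranges over any $N$ measurable functions with values in $[\sigma_-,\sigma_+]$. Constant functions give the usual scaling problem. A neural network with $p$ parameters of fixed precision gives $\log N=O(p)$.

Take $J_0$ to be the uniform mixture of the random walk proposals with scales
$$\sigma_i=\sigma_-e^{i/d},\qquad0\le i\le\lceil d\log(\sigma_+/\sigma_-)\rceil.$$
For each $x$ there is an $i$ with $\gamma(x)\le\sigma_i\le e^{1/d}\gamma(x)$. The ratio of the two corresponding normal densities is at most $(\sigma_i/\gamma(x))^d\le e$. Hence $J_\gamma\le bJ_0$ with
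$$b=e\big(1+\lceil d\log(\sigma_+/\sigma_-)\rceil\big).$$

We work in setting (H). If some mixture of the candidates has relaxation time at most $\tau_*$, then (2) and the positivity of $P_0$ allow us to take $\tau=b\tau_*$. Theorem 2 therefore finds a nearly optimal mixture using a number of target evaluations polynomial in $d$, $\log(\sigma_+/\sigma_-)$, $\tau_*$, $1/v$, $1/\varepsilon$ and $\log(N/\zeta)$. The target may be multimodal or discontinuous.

## 4 Examples

Both lower bounds come from one construction on a finite state space. The proposals and $f$ are known, and only the target is unknown.

### 4.1 Targets with a hidden counter

Take a finite set of *marks* $w$, with a distribution $\omega_\gamma$ on marks for each kernel. Take also finitely many *classes* $c$. Each class has a finitely supported distribution $\nu_c$ of labels $\lambda$ and an intensity $h_c(\lambda,w)\in[h_-,h_+]\subset(0,\infty)$. Fix $K\ge2$ and $\tau\ge2K^2$, and write $\kappa=K/\tau$.

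A *counter* of class $c$ is a pair $(s,\lambda)$ with $s\in\{0,1\}$. In equilibrium, $s$ is uniform and $\lambda\sim\nu_c$ independently. A *$w$-update* redraws the counter from equilibrium with probability $6/\tau$. Otherwise it flips $s$ a Poisson number of times, with mean $\kappa h_c(\lambda,w)$.

The state is $(u,y)$, where $u\in\{0,1\}$ and $y$ lists $D$ counters of each class. The proposal $J_\gamma$ has two kinds of move.

- With probability $K^2/\tau$ it proposes $(1-u,y)$. We call this a *probe*.
- Otherwise it draws one mark $w\sim\omega_\gamma$. If $u=0$, it gives every counter an independent $w$-update. If $u=1$, it proposes the current state.

These proposals have symmetric densities with respect to counting measure on $u$ times the equilibrium law of $y$. Bounds $a\omega_0\le\omega_\gamma\le b\omega_0$ imply the same bounds for the proposals.

For each counter $i$, let $\pi_i$ have density $\frac23\mathbf 1\{u\le s_i\}$, and take $f=u$. Under $\pi_i$, a probe from $u=0$ is accepted exactly when $s_i=1$, and all other proposals are accepted. Thus the user sees every counter but learns about $i$ only through the answers to probes.

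**Lemma 1.** Let $i$ be a counter of class $c$.

(a) Under $\pi_i$, the pilot has relaxation time at most $\tau$.

(b) Put $\bar h_q(\lambda)=\sum_{\gamma,w}q_\gamma\omega_\gamma(w)h_c(\lambda,w)$. Under $\pi_i$,
$$V(P_q)=\frac\tau{27K}\Big(\int\frac{\nu_c(d\lambda)}{\bar h_q(\lambda)}+O\Big(\frac1K+\frac{K^2}\tau\Big)\Big),$$
where the implied constant depends only on $h_\pm$.

(c) Consider a single-path scheme of length $n$ that is also told the marks and the probe times. Compare the following two experiments.

- In the first, the target is $\pi_i$ with $i$ uniform in class $c$.
- In the second, denoted by $\mathbf P_c$, the role of counter $i$ is played by an additional, *unobserved* counter of class $c$, driven by the same marks.

As $D\to\infty$ with everything else fixed, the total variation distance between the observed records tends to zero, uniformly over schemes.

*Proof.* See Appendix.

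### 4.2 Two classes with matching moments

For Theorem 1, take marks $w\in\{a,b\}$. Let $\omega_0$ have mean one, and let $\omega_1(w)=w\omega_0(w)$. There are two classes, $+$ and $-$, with the same intensity
$$h(\lambda,w)=1+(\lambda-1)\psi(w),\qquad\psi(w)=\frac{w-1}{(1-a)(b-1)}.$$
The two values of $h$ are $(b-\lambda)/(b-1)$ and $(\lambda-a)/(1-a)$. They are bounded away from zero when the labels lie in an interval $[a',b']\subset(a,b)$. The mean of $\psi$ is zero under $\omega_0$ and one under $\omega_1$. Hence $\bar h=1$ for the pilot and $\bar h=\lambda$ for the candidate.

Let $\phi'_k$ and $\epsilon'_k$ be the analogues of $\phi_k$ and $\epsilon_k$ for $[a',b']$. There are points $a'=\lambda_0<\dots<\lambda_k=b'$ at which $\phi'_k(\lambda_j)=(-1)^j\epsilon'_k$. Put $l_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$, which has sign $(-1)^j$.

Lagrange interpolation gives $p(0)=\sum_jl_jp(\lambda_j)$ for every polynomial $p$ of degree at most $k$. Applying this to $1$, to $\phi_k'$ and to the monomials gives
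$$\sum_jl_j=1,\qquad\sum_j|l_j|=1/\epsilon'_k,\qquad\sum_jl_j\lambda_j^{m+1}=0\quad(0\le m<k).$$
Let $\nu_+$ and $\nu_-$ put mass proportional to $|l_j|\lambda_j$ at $\lambda_j$, for even and odd $j$ respectively. The case $m=0$ shows that their normalizing constants agree. Therefore
$$\int\lambda^md\nu_+=\int\lambda^md\nu_-\quad(0\le m<k),\qquad\frac{\int\lambda^{-1}d\nu_+-\int\lambda^{-1}d\nu_-}{\int\lambda^{-1}d\nu_++\int\lambda^{-1}d\nu_-}=\epsilon'_k. \tag{8}$$

### 4.3 One good kernel among many

For Theorem 3, take marks $w\in\{0,b\}^N$. Under $\omega_0$ the coordinates are independent with mean one, and $\omega_\gamma(w)=w_\gamma\omega_0(w)$ for $\gamma\ge1$. There are $N$ classes, all with one fixed label $\lambda\in(1,b)$, and
$$h_c(\lambda,w)=1+(\lambda-1)\frac{w_c-1}{b-1}.$$
For a target of class $c$ we have $\bar h_q=1+(\lambda-1)q_c$. Since $V_*\le V(P_c)$, Lemma 1(b) gives
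$$\frac{V_*}{V(P_q)}\le\frac{1+(\lambda-1)q_c}\lambda+O\Big(\frac1K+\frac{K^2}\tau\Big). \tag{9}$$
Here $f$ changes only at probes, so all the kernels have the same ESJD in the coordinate $f$. Nevertheless, kernel $c$ is about $\lambda$ times as efficient as the others.

## 5 Discussion

Importance sampling can be used to estimate and optimize efficiency itself, at a cost polynomial in the relaxation time. The lower bounds also give some support to the use of simple criteria in short pilot runs. With $\tau^\beta$ iterations and $1<\beta<2$, the minimax estimate of $V(P_\gamma)$ is just an estimate of $2V(P_0)/(a+b)$, which ignores the weights altogether.

Our lower bounds are worst-case statements, proved with specially constructed proposals. They do not cover methods that restart from stored states or evaluate the target at points of their own choosing. Whether such methods can beat $\tau^2$ in general remains open, as does the minimax error when the proposals are restricted to Gaussian random walks. We have also not studied the numerical performance of the procedures.

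## Appendix

### Moments of the polynomial weights

**Lemma 2.** Consider a stationary reversible chain with kernel $P$ and relaxation time at most $\tau$, where $\tau\ge3$. Let $\xi_t$ be a fixed function of the $t$th transition, including its auxiliary randomness. Suppose that $|\xi_t|\le b$ and that (1) holds with right side $\Delta g(\theta_t)$, where $\Delta$ is a difference of two $\pi$-reversible kernels. Put $G=(I-P)^{-1}$ and $m_j=\langle\bar f,G(\Delta G)^j\bar f\rangle$. Then
$$\mathbf E\,e_j(t)^2\le b^{2j}\binom tj,\qquad\|Y_j\|_2\le2b^j\ell^{1+j/2},\qquad|\mathbf EY_j-m_j|\le(6\tau)^{j+1}e^{-\ell/(2\tau)}.$$

*Proof.* Since $\Delta1=0$, the $\xi_t$ are martingale differences. For $j\ge1$, the recursion (4) gives $\mathbf E\,e_j(t)^2\le b^2\sum_{s<t}\mathbf E\,e_{j-1}(s)^2$. The first bound follows by induction, and the second follows by Minkowski's inequality.

The operators $P$ and $\Delta$ preserve $L^2_0$. Successive conditioning gives
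$$\mathbf E\Big[f(\theta_0)f(\theta_t)\prod_{s<t}(1+z\xi_s)\Big]=(\mathbf E_\pi f)^2+\langle\bar f,(P+z\Delta)^t\bar f\rangle. \tag{10}$$
Since $\|\Delta\|\le2$ and $1-1/\tau\ge2/3$, the coefficient of $z^j$ in $(P+z\Delta)^t$ has norm on $L^2_0$ at most
$$\binom tj2^j(1-1/\tau)^{t-j}\le\frac{(3t)^j}{j!}e^{-t/\tau}\le(6\tau)^je^{-t/(2\tau)}.$$
Summed over all $t$, these coefficients give $G(\Delta G)^j$. The terms with $t\ge\ell$ contribute at most $3\tau(6\tau)^je^{-\ell/(2\tau)}$, which proves the third bound for $j\ge1$.

For $j=0$, the subtraction in (5) removes $(\mathbf E_\pi f)^2$. It adds an error of at most $\ell e^{-\ell/\tau}\le2\tau e^{-\ell/(2\tau)}$. ∎

### Proof of Proposition 1

Apply Lemma 2 with $P=P_0$ and $\Delta=P_\gamma-P_0$. Put $\varphi=G^{1/2}\bar f$ and
$$B=G^{1/2}L_\gamma G^{1/2}=I-G^{1/2}\Delta G^{1/2}.$$
By (2), $B$ is self-adjoint with spectrum in $[a,b]$. Moreover $V(P_\gamma)=\langle\varphi,B^{-1}\varphi\rangle$ and $m_j=\langle\varphi,(I-B)^j\varphi\rangle$. By (6) and the spectral theorem,
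$$\Big|V(P_\gamma)-\sum_{j<k}c_jm_j\Big|=\big|\langle\varphi,\phi_k(B)B^{-1}\varphi\rangle\big|\le\epsilon_kV(P_\gamma).$$
Our choice of $\ell$ makes $|\mathbf EY_j-m_j|\le1$ for $j<k$.

Two windows whose indices differ by $i\ge1$ are separated by at least $i\ell$ iterations. Condition on the last state of the earlier window and the first state of the later one. This bounds the correlation between their values of $Y_j$ by $\|P_0\|^{i\ell}\le2^{-i}$. Hence, for $j<k$,
$$\mathrm{var}\,\bar Y_j\le3\,\mathbf EY_j^2/M\le C\ell^{k+2}/n.$$
Adding the three errors proves the result. ∎

### Proof of Proposition 2

We use Berger's power inequality (see Pearcy (1966)). It states that if an operator $U$ on a complex Hilbert space satisfies $|\langle g,Ug\rangle|\le\|g\|^2$ for all $g$, then so does every power of $U$.

Let $\Delta=P_\gamma-P_0$, and let $\Omega$ be the set of complex numbers at distance less than $a/b$ from $[0,1]$. For a complex unit vector $g\in L_0^2$, put $x=\langle g,L_0g\rangle$ and $y=\langle g,L_\gamma g\rangle$. By positivity and (2), both lie in $[0,1]$ and $ax\le y\le bx$.

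Write $z\in\Omega$ as $s+z'$, with $s\in[0,1]$ and $|z'|<a/b$. Then $m=(1-s)x+sy$ lies in $[ax,1]$, and $|z'(y-x)|\le ax\le m$. Therefore
$$|\langle g,(P_0+z\Delta)g\rangle|=|1-m-z'(y-x)|\le1.$$
It follows that $F(z)=\langle\bar f,(P_0+z\Delta)^t\bar f\rangle$ is bounded by $\mathrm{var}_\pi f$ on $\Omega$, for every $t$.

Let $\Phi$ map the unit disc conformally onto $\Omega$, with $\Phi(0)=0$ and $\Phi(\rho)=1$ for some $\rho\in(0,1)$. By Cauchy's estimates, the Taylor coefficients of $F\circ\Phi$ are bounded by $\mathrm{var}_\pi f$. Its first $k$ terms, evaluated at $\rho$, therefore approximate $F(1)$ to within $\rho^k(1-\rho)^{-1}\mathrm{var}_\pi f$.

Write $[z^j]$ for the coefficient of $z^j$. Since $\Phi(0)=0$, those $k$ terms sum to $\sum_{j<k}d_{kj}[z^j]F$, where $d_{kj}=\sum_{i<k}\rho^i[z^i]\Phi^j$. Finally, (10) applied to $\bar f$ gives $[z^j]F=\mathbf E_0[\bar f(\theta_0)\bar f(\theta_t)e_j(t)]$. The second moment bound follows from Lemma 2. ∎

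### Proof of Theorem 2

In this proof, $C$ and $c$ denote positive universal constants. In round $r$, write $L=I-Q_r$, $g=L^{-1}\bar f$ and $V=V(Q_r)$. Call the round *accurate* if
$$\big|\bar Y_1^\gamma-\big(\mathcal E_0(g)-\mathcal E_\gamma(g)\big)\big|\le\delta v\quad\text{for every }\gamma.$$

*Progress in an accurate round.* Use multiples of $g$ in (3), and note that $\langle\bar f,g\rangle=V$. This gives $V(P_q)\ge V^2/\sum_\gamma q_\gamma\mathcal E_\gamma(g)$ for every $q$. Thus $\max_\gamma\mathcal E_\gamma(g)\ge V^2/V_*$. Since $v\le V_*\le V$, accuracy implies
$$\mathcal E_{\gamma_r}(g)\ge(1-2\delta)V^2/V_*.$$

Put $L'=(1-\delta)L_{\gamma_r}+\delta L_0$, so that $I-Q_{r+1}=(1-\eta)L+\eta L'$. We have $L'\le bL_0\le(b/\delta)L$. Hence $B=L^{-1/2}L'L^{-1/2}$ has spectrum in $[0,b/\delta]$. On that interval $\eta x\le\delta$, and so
$$\frac{1-\eta}{1-\eta+\eta x}=1-\frac{\eta x}{1-\eta+\eta x}\le1-\eta(1-\delta)x.$$
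Apply this inequality to $B$ and the vector $L^{-1/2}\bar f$. We obtain
$$(1-\eta)V(Q_{r+1})\le V-\eta(1-\delta)\langle g,L'g\rangle\le V-\eta(1-4\delta)V^2/V_*.$$
Write $E_r=V_*/V(Q_r)$. Taking reciprocals and using $1/(1-x)\ge1+x$ for $x<1$ gives
$$E_{r+1}\ge(1-\eta)\big(E_r+\eta(1-4\delta)\big)\ge(1-\eta)E_r+\eta(1-5\delta).$$
If every round is accurate, then $E_R\ge(1-(1-\eta)^R)(1-5\delta)\ge1-6\delta=1-\varepsilon$.

*Accuracy for a fixed kernel.* Consider a stationary run of a fixed kernel $Q=(1-\delta)P_q+\delta P_0$, and fix $\gamma$. Lemma 2 applies with $\tau/\delta$ and $b/\delta$ in place of $\tau$ and $b$, and with $\Delta=P_\gamma-P_0$. Here $m_1=\mathcal E_0(g)-\mathcal E_\gamma(g)$.

The number $M$ is at most a constant times $\Lambda^3$ times a fixed power of $b\tau^2\Lambda_N/(\varepsilon v)$, and this last quantity is at least 3. Thus, once $C_1$ is fixed, we can choose $C_2$ so that
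$$e^{-\Lambda}\le\min\{1/M,\ \delta^3v/(72\tau^2)\}.$$
The bias of $\bar Y_1^\gamma$ is then at most $\delta v/2$.

We have $|Y_1|\le\ell\max_{t<\ell}|e_1(t)|$. Put $\sigma=(b/\delta)\ell^{3/2}$. Azuma's maximal inequality gives
$$\mathbf P(|Y_1|>x\mid\theta_0)\le2e^{-x^2/(2\sigma^2)}.$$
Consequently, for $Z=Y_1-\mathbf EY_1$ and real $|z|\le1/\sigma$,
$$\mathbf Ee^{zZ}\le e^{Cz^2\sigma^2},\qquad\mathbf E[e^{2zZ}\mid\theta_0]\le C.$$
By Cauchy–Schwarz and stationarity, the operator $U\varphi(x)=\mathbf E[e^{zZ}\varphi(\theta_\ell)\mid\theta_0=x]$ has norm at most $C$ on $L^2(\pi)$.

The operator $S=Q^{\ell/2}$ differs from the projection onto constants by at most $e^{-\Lambda}\le1/M$ in norm. Hence $\|SUS\|\le\mathbf Ee^{zZ}+C/M$. The values $Z_1,\dots,Z_M$ from the successive windows therefore satisfy
$$\mathbf Ee^{z(Z_1+\dots+Z_M)}=\langle1,(SUS)^M1\rangle\le Ce^{CMz^2\sigma^2}.$$
Since $\delta v\le\sigma$, Chernoff's bound gives
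$$\mathbf P\big(|\bar Y_1^\gamma-m_1|>\delta v\big)\le Ce^{-cM\delta^2v^2/\sigma^2}\le Ce^{-cC_1R\Lambda_N}.$$
For $C_1$ large enough, this is at most $\zeta/(R(N+1)^R)$.

*Adaptation.* Fix a sequence of choices $\gamma_0,\dots,\gamma_{r-1}$. The chain that follows this sequence regardless of the data begins round $r$ with law $\pi$, because every kernel preserves $\pi$. The probability that the adaptive chain makes these choices and then errs for a given $\gamma$ is at most the probability that this nonadaptive chain errs.

There are at most $R(N+1)^R$ combinations of round, sequence and $\gamma$. Hence all rounds are accurate with probability at least $1-\zeta$. Substituting the parameters in $2\ell MR$ gives the stated cost. ∎

### Proof of Lemma 1

(a) Under $\pi_i$ we have $u=0$ with probability $2/3$. Let $\mu_u$ be the law of $y$ given $u$. Then $\mu_0$ is the equilibrium product law and $\mu_1\le2\mu_0$. For a function $g$, put
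$$X=\mathrm{var}_{\mu_0}\,g(0,\cdot),\qquad X'=\mathbf E_{\mu_1}\big[(g(1,\cdot)-g(0,\cdot))^2\big].$$
Centering $g$ at $\mathbf E_{\mu_0}g(0,\cdot)$ gives
$$\mathrm{var}_{\pi_i}g\le\tfrac23X+\tfrac13(2X'+4X)=2X+\tfrac23X'.$$

A $w$-update of one counter has spectrum in $[0,1-6/\tau]$ on functions with mean zero. The same holds for tensor products of such updates, and for their averages over $w$. Hence
$$\mathcal E_0(g)\ge\frac23\Big(1-\frac{K^2}\tau\Big)\frac6\tau X+\frac{K^2}{3\tau}X'\ge\frac{\mathrm{var}_{\pi_i}g}\tau.$$
The moves other than probes are positive semidefinite, so also $P_0\ge-K^2/\tau\ge-1/2$. This proves (a).

(b) The triple $(u,s_i,\lambda_i)$ is itself a Markov chain, so we may compute $V$ for it. For each $\lambda$, the pair $(u,s_i)$ takes the values $11$, $01$ and $00$, each with mass $\nu_c\{\lambda\}/3$. Put $x_1=g(11,\lambda)-g(01,\lambda)$ and $x_2=g(01,\lambda)-g(00,\lambda)$.

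If we omit the contribution of the redraws to the Dirichlet form, the expression in (3) becomes
$$\int\Big(\frac49x_1+\frac29x_2-\chi_1x_1^2-\chi_2x_2^2\Big)d\nu_c,\qquad\chi_1=\frac{K^2}{3\tau},\quad\chi_2=\frac{K\bar h_q(\lambda)}{3\tau}\Big(1+O\Big(\frac{K^2}\tau\Big)\Big).$$
Its maximum is
$$\int\Big(\frac4{81\chi_1}+\frac1{81\chi_2}\Big)d\nu_c,$$
and this is an upper bound for $V(P_q)$.

The maximizer with $g(01,\lambda)=0$ satisfies $|g|=O(\tau/K)$. Redraws have probability at most $6/\tau$, so they add $O(\tau/K^2)$ to its Dirichlet form. This gives the matching lower bound.

(c) Let $\mathcal Z$ consist of the initial value $u_0$, the probe times, the marks and the answers to probes. It takes finitely many values, and the set of possible values does not depend on $D$.

Call a counter *consistent* with $\mathcal Z$ if, when driven by the updates that $\mathcal Z$ prescribes, it would give the recorded answers and its initial bit is at least $u_0$. Let $p(\mathcal Z)$ be the probability that an equilibrium counter of class $c$ is consistent. Let $\hat p(\mathcal Z)$ be the fraction of the $D$ observed counters of class $c$ that are consistent.

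The probability of a complete record is a common factor times $\hat p$ in the first experiment, and the same factor times $p$ in the second. This factor accounts for the scheme's choices, the probe times, the marks and the paths of the observed counters. The total variation distance is therefore $\mathbf E_c[(1-\hat p/p)_+]$.

Under $\mathbf P_c$, generate each observed counter from an independent seed that fixes its path for every possible $\mathcal Z$. By the law of large numbers, $\max_{\mathcal Z}|\hat p-p|\to0$ in probability. This maximum does not depend on the scheme, and the smallest positive value of $p$ does not depend on $D$. The claim follows. ∎

### A more informative experiment

Under $\mathbf P_c$, the observed counters can be simulated from the marks and probes without knowing $c$, so we may discard them. Iterations that begin at $u=1$ also carry no information about $c$. Call the remaining iterations *active*.

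Each active iteration is a probe, a redraw of the unobserved counter, or an ordinary update. These three *types* form an i.i.d. sequence, which can be generated in advance. A *run* is a maximal string of consecutive ordinary updates.

We now reveal more to the observer:

- the type of each active iteration;
- the bit of the unobserved counter initially and after each redraw;
- at the end of each run, the total number of flips during that run.

This information determines the answers to all probes. We also let the path continue until there have been $n$ active iterations, ending the last run there. A bound on the distance between classes in this experiment is therefore a bound for the original one. Below, $n_r$ denotes the length of run $r$.

### Proof of Theorem 1

Let $k=\lfloor\beta\rfloor$. By (2), $V(P_1)\ge\tau/(b\log\tau)$. Since $\beta>k$, Proposition 1 gives $\limsup\mathrm{Risk}\le\epsilon_k$.

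For the lower bound, use the design of Section 4.2, with $a'$, $b'$ and a large $K$ fixed. By Lemma 1(a) and (b), all its targets are admissible for large $\tau$. We show that $\mathbf P_+$ and $\mathbf P_-$ cannot be distinguished. In this proof, constants do not depend on $\tau$ or $D$.

*One epoch.* Divide the active iterations into *epochs* at the redraws. The epochs are independent, and each has its own label $\lambda\sim\nu_\pm$. Condition on the types and marks in one epoch; these have the same law in both classes. Given $\lambda$, the flip counts of its runs are independent Poisson variables with means
$$x_r(\lambda)=\kappa\big(n_r+(\lambda-1)S_r\big)\ge\kappa h_-n_r,\qquad S_r=\sum_{t\in\text{run }r}\psi(w_t).$$
Let $p_\lambda$ be their joint probability function, and let $p_\pm=\int p_\lambda\,d\nu_\pm$.

Recall that $\lambda_0$ is an atom of $\nu_+$. Summing the Poisson probabilities gives
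$$\sum\frac{p_\lambda p_{\lambda'}}{p_{\lambda_0}}=\exp\big\{(\lambda-\lambda_0)(\lambda'-\lambda_0)\mathcal I\big\},\qquad\mathcal I=\sum_r\frac{\kappa^2S_r^2}{x_r(\lambda_0)}\le\frac\kappa{h_-}\sum_r\frac{S_r^2}{n_r}.$$
Since $p_+\ge\nu_+\{\lambda_0\}p_{\lambda_0}$, the squared Hellinger distance satisfies
$$\sum\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le C\sum\frac{(p_+-p_-)^2}{p_{\lambda_0}}=C\sum_{j\ge0}\frac{\mathcal I^j}{j!}\Big(\int(\lambda-\lambda_0)^j\,d(\nu_+-\nu_-)\Big)^2.$$
By (8), the terms with $j<k$ vanish. The left side is therefore at most $C\mathcal I^k$ when $\mathcal I\le1$. It never exceeds 2, so this bound holds for all $\mathcal I$.

Given the types, $S_r$ is a sum of $n_r$ independent, bounded, centered variables. Hence $\mathbf E[(S_r^2/n_r)^k\mid\text{types}]\le C$. The number of runs in the epoch is at most one plus the number of probes, which is geometric with mean at most $K^2/3$. Minkowski's inequality, applied conditionally on the types, now gives $\mathbf E\,\mathcal I^k\le C\tau^{-k}$. Thus one epoch contributes at most $C\tau^{-k}$ to the squared Hellinger distance.

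*The whole run.* Choose $\beta<\beta'<k+1$. The first $n=\lfloor\tau^\beta\rfloor$ active iterations contain on average at most $6\tau^{\beta-1}$ redraws. With probability tending to one, they therefore lie within the first $\lceil\tau^{\beta'-1}\rceil$ epochs, and we may reveal those epochs in full.

Squared Hellinger distance is subadditive for products, so for these epochs it is $O(\tau^{\beta'-1-k})\to0$. The total variation distance between the original records under $\mathbf P_+$ and $\mathbf P_-$ thus tends to zero. By Lemma 1(c), we can choose $D=D(\tau)$ so that the distance $d_\tau$ between the records for a uniform target of class $+$ and a uniform target of class $-$ also tends to zero.

*The risk.* All targets in a class have the same value $V_\pm$ of $V(P_1)$. Averaging over the targets in each class, any estimator satisfies
$$\mathbf E_+|\hat V-V_+|+\mathbf E_-|\hat V-V_-|\ge(1-d_\tau)|V_+-V_-|.$$
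Its worst relative error is therefore at least
$$(1-d_\tau)\frac{|V_+-V_-|}{V_++V_-}.$$
Lemma 1(b) and (8) give $\liminf\mathrm{Risk}\ge\epsilon'_k-O(1/K)$. Let $K\to\infty$, and then let $a'\downarrow a$ and $b'\uparrow b$. ∎

### Proof of Theorem 3

For (b), apply Theorem 2 in setting (S), with $v=\tau/\log\tau$ and $\zeta=\varepsilon$ fixed. The procedure is a single-path scheme of length at most $\tau^{2+o(1)}$. Its expected relative efficiency is at least $(1-\varepsilon)^2$, and $\varepsilon$ is arbitrary.

For (a), the bound $\mathrm{Eff}\ge1/b$ follows from (7). For the reverse bound, use the design of Section 4.3 with $\lambda$ and a large $K$ fixed. By Lemma 1, its targets are admissible for large $\tau$.

Fix a scheme and work in the more informative experiment. Let $\mathbf P_\circ$ be the law when the unobserved counter has intensity $h\equiv1$. The scheme's choices during a run cannot depend on the flips in that run, because these are revealed only at its end.

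The conditional laws under $\mathbf P_\circ$ and $\mathbf P_c$ therefore differ only for the flip counts. These are Poisson with means $\kappa n_r$ and $\kappa(n_r+S_{rc})$ respectively, where
$$S_{rc}=\sum_{t\in\text{run }r}\big(h_c(\lambda,w_t)-1\big).$$
The Kullback–Leibler divergence of $\mathrm{Poisson}(x)$ from $\mathrm{Poisson}(x')$ is $x\log(x/x')-x+x'\le(x-x')^2/x'$. By the chain rule,
$$\mathrm{KL}(\mathbf P_\circ\,\|\,\mathbf P_c)\le\frac\kappa{h_-}\,\mathbf E_\circ\sum_r\frac{S_{rc}^2}{n_r}.$$

Let $n_{rc}$ count the uses of kernel $c$ in run $r$. The conditional mean of $h_c(\lambda,w_t)-1$ is $\lambda-1$ when kernel $c$ is used, and zero otherwise. Thus
$$S_{rc}=(\lambda-1)n_{rc}+S'_{rc},$$
where $S'_{rc}$ is a sum of $n_r$ bounded martingale differences. This remains true conditionally on the entire sequence of types, so $\mathbf E_\circ[(S'_{rc})^2\mid\text{types}]\le Cn_r$.

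We also have $\sum_cn_{rc}^2\le n_r^2$ and $\sum_rn_r\le n$. The expected number of runs is at most $1+Cn/\tau$. Combining these bounds,
$$\frac1N\sum_{c=1}^N\mathrm{KL}(\mathbf P_\circ\,\|\,\mathbf P_c)\le C\Big(\frac n{\tau N}+\frac n{\tau^2}+\frac1\tau\Big)\longrightarrow0,$$
uniformly over schemes.

The reported mixture satisfies $N^{-1}\sum_c\mathbf E_\circ q_c\le1/N$. By Pinsker's and Jensen's inequalities, $N^{-1}\sum_c\mathbf E_cq_c\to0$. Choose $D$ by Lemma 1(c). Every scheme then has a target $\pi_i$, of some class $c$, for which $\mathbf Eq_c=o(1)$, uniformly over schemes.

By (9), $\limsup\mathrm{Eff}\le1/\lambda+O(1/K)$. Letting $K\to\infty$ and then $\lambda\uparrow b$ completes the proof. ∎
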